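# The Cost of Scalar Weights in Randomized Semi-Supervised Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saade, Krzakala, Lelarge and Zdeborová cluster partially labeled data with a non-backtracking walk in which each measured similarity is replaced by a scalar weight. We determine how many comparisons this approach needs on the balanced labeled block model with $q$ clusters. Below an explicit threshold, any number of such walks, with any weighting functions and any post-processing, does no better than random guessing as the fraction of labeled items vanishes. Above it, one walk suffices. For $q\geq3$ this threshold can exceed the Kesten–Stigum threshold, and the largest possible ratio is exactly $(q+1)/2$. In particular, we construct a model on which scalar weights have limiting accuracy $1/q$, while matrix weights reach $1-2/q$ from the same data. We also find the correlation threshold, and its worst-case ratio, for linear messages of every intermediate dimension.

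## 1 Introduction

Suppose that $n$ items must be divided into $q$ clusters, that the labels of a fraction $\eta$ of them are known, and that each item is compared with about $\alpha$ others chosen at random. The method of Saade et al. [1] turns each measured similarity $s$ into a number $w(s)$ and propagates the known labels along weighted non-backtracking walks. For two clusters, they bound the error in terms of a signal-to-noise ratio $\tau(\alpha,w)$ and identify the weighting function $w^*$ that maximizes it. For more clusters, they propose to run the walk $q-1$ times with deflation and to apply $k$-means to the result. This extension is supported by experiments.

With two clusters, reducing a similarity to one number costs nothing at the level of thresholds, since $\tau(\alpha,w^*)=1$ is the detectability threshold [3, 4]. Less is known for the general labeled block model [2]. Stephan and Massoulié [4] analyze the non-backtracking spectrum for given scalar weights, and remark that optimizing the weights appears intractable for general models. Liu, Mohanty and Raghavendra [5] reach the Kesten–Stigum threshold with matrix weights.

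We ask two questions. The first is where the scalar approach stops working, if one may use many weighting functions and combine their outputs freely. A bound for one weighting function would not settle this: for exact recovery in the censored block model, two weighted matrices can succeed where one fails [9]. The second question is how many comparisons are lost in the worst case, and how the loss decreases with the dimension of the messages.

The closest earlier results concern Gaussian multi-index models. Kovačević, Zhang and Mondelli [6] find the threshold for the top eigenvectors of one matrix with optimal scalar preprocessing. Their formula has the same form as (3) below, and they show that it agrees with the message passing threshold of [7] in the simultaneously diagonalizable case. Matrix-valued preprocessing attains the latter threshold [8]. To our knowledge, the worst-case ratio between the two thresholds has not been determined in either setting, nor have the intermediate thresholds or a lower bound against arbitrary post-processing.

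Our answer to the first question rests on the fact that a product of scalars forgets the order of the similarities along a walk. We find the information-theoretic threshold for all statistics that forget this order. For the second, we show that the worst-case loss is exactly $(q+1)/2$ for scalars, and about $q/(D+1)$ for linear messages of dimension $D$.

## 2 Algorithm and guarantees

### 2.1 Algorithm for messages of dimension $D$

Let $G$ be the graph of compared pairs, $\partial i$ the set of neighbors of $i$, and $\mathcal L$ the set of items whose label $\sigma_i\in[q]$ is revealed. The similarities $s_{ij}$ take values in a finite set $S$ of size $m$.

Each directed edge carries a *mark* $\omega_{i\to j}$. It equals $\sigma_i$ if $i\in\mathcal L$. Otherwise it is drawn independently from a fixed law on a finite set disjoint from $[q]$. These auxiliary marks can store the random initial signs used in [1].

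> **Algorithm 1** Non-backtracking walk of dimension $D$
>
> **Input:** a map $f$ from marks to $\mathbb R^D$, weights $W_1,\dots,W_k:S\to\mathbb R^{D\times D}$, a rule $g:\mathbb R^D\to[q]$.
>
> 1. **Initialize** $v^{(0)}_{i\to j}\leftarrow f(\omega_{i\to j})$.
> 2. **Iterate** for $1\le l<k$: $\;v^{(l)}_{i\to j}\leftarrow\sum_{i'\in\partial i\setminus j}W_l(s_{ii'})\,v^{(l-1)}_{i'\to i}$.
> 3. **Pool** $\hat v_i\leftarrow\sum_{i'\in\partial i}W_k(s_{ii'})\,v^{(k-1)}_{i'\to i}$.
> 4. **Output** $\hat\sigma_i\leftarrow g(\hat v_i)$.

The walk of [1] is the case $D=1$ with $W_l=w$ for all $l$. The *accuracy* of an assignment is the fraction of items with $\hat\sigma_i=\sigma_i$.

The *type* of a walk is the vector $z\in\mathbb N^S$ that counts how often each similarity value occurs on it. Its length is $|z|=\sum_sz_s$. The *census* of item $i$ at lengths $[k,K]$ lists, for each type with $k\le|z|\le K$ and each mark $\omega$, the number of non-backtracking walks of type $z$ that end at $i$ and whose first edge has mark $\omega$. An assignment is **order-blind** at lengths $[k,K]$ if items with the same census receive the same label.

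In a scalar walk, each of these walks contributes $f(\omega)\prod_sw(s)^{z_s}$ to $\hat v_i$. Hence any rule applied to the outputs of any collection of scalar walks is order-blind. The weights may be complex numbers or commuting matrices. The weights and the rule may also depend on the whole dataset, as the centering $w(s)=s-\bar s$ and the $k$-means centers do.

The deflation algorithm of [1] is also order-blind. To see this, let $\mathrm B$ be the weighted non-backtracking operator, and let $\mathcal V_t$ be the span of the vectors $\mathrm B^j\varphi(\omega)$, for $j\le t$ and all real functions $\varphi$ of the marks. Let $\mathrm B_c$ be the operator used in run $c$, and $v_c$ the result of its $k$ iterations. The rank-one deflation formula gives
$$\mathrm B_cx-\mathrm Bx\in\operatorname{span}\{\mathrm B_{c'}v_{c'}:c'<c\}\quad\text{for every }x .$$
By induction, $v_c\in\mathcal V_{c(k+1)-1}$ and $\mathrm B_cv_c\in\mathcal V_{c(k+1)}$. Items with the same census at lengths $[1,(q-1)(k+1)]$ therefore present the same point to $k$-means.

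### 2.2 Model and lower bound

The labels are independent and uniform on $[q]$, and each is revealed independently with probability $\eta\in(0,1)$. The graph $G$ has law $\mathcal G(n,\alpha/n)$. Given the labels, the similarities are independent, and $s_{ij}$ has law $p_{\sigma_i\sigma_j}$. We assume that
$$p_{ab}(s)=p_{ba}(s)>0,\qquad \frac1q\sum_bp_{ab}(s)=p(s)\quad\text{for every }a. \tag{1}$$
Without this balance condition, the similarities of an item would be informative about its label at every $\alpha>0$. As in [1], all parameters, including the number of iterations, are fixed as $n\to\infty$.

The matrix $P_s(a,b)=p_{ab}(s)/(q\,p(s))$ is symmetric and stochastic. Let $M_s$ be its restriction to $\mathcal H=\{x\in\mathbb R^q:\sum_ax_a=0\}$. Writing $\mathbb E_s$ for the average over $s\sim p$, define
$$\Phi(Y)=\alpha\,\mathbb E_s[M_sYM_s],\qquad \tau_D=\max_{X,Y}\operatorname{tr}\big(X\Phi(Y)\big). \tag{2}$$
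The maximum is over positive semidefinite operators on $\mathcal H$ of rank at most $D$ and Frobenius norm $1$. Each $\tau_D$ is proportional to $\alpha$, and $\tau_1\le\dots\le\tau_{q-1}$.

The map $\Phi$ is self-adjoint on symmetric operators, and $|\operatorname{tr}(X\Phi(Y))|\le\operatorname{tr}(|X|\Phi(|Y|))$. So $\tau_{q-1}$ is its norm, and $\tau_{q-1}=1$ is the Kesten–Stigum threshold. At the other end,
$$\tau_1=\alpha\max_{u\in\mathcal H,\ \|u\|=1}\mathbb E_s\big[(u^\top M_su)^2\big]. \tag{3}$$
Indeed, for unit vectors $u,v$, put $x=(u+v)/2$ and $y=(u-v)/2$. Then $u^\top M_sv=x^\top M_sx-y^\top M_sy$ and $\|x\|^2+\|y\|^2=1$, so (3) follows from the triangle inequality in $L^2(p)$.

Our first result is proved in section 4.

**Theorem 1.** *Assume $\tau_1<1$. There are constants $C>0$ and $\gamma\in(0,1)$, depending only on $\alpha$ and $(p_{ab})$, with the following property. For all $\eta\in(0,1)$ and $1\le k\le K$, with probability tending to $1$, every assignment that is order-blind at lengths $[k,K]$ has accuracy at most*
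$$\frac1q+C\gamma^k\sqrt{\frac{\eta}{1-\eta}} .$$

The bound does not depend on $K$. It holds for all order-blind assignments simultaneously, even those tuned using the true labels. With $k=1$, it shows that the deflation algorithm of [1] has accuracy at most $1/q+O(\sqrt\eta)$, for any weights and any number of iterations. With $k$ large, it shows that plain iteration forgets the labels even when most of them are revealed.

For a single channel on a regular tree, Mossel and Peres [10] showed that the threshold for reconstruction from label counts is the Kesten–Stigum threshold. With several observed channels, theorem 1 and its converse below show that it is $\tau_1=1$ instead. The finiteness of $S$ matters here, since for continuous similarities the unordered values would identify the walk.

### 2.3 More than one dimension

We now allow matrix weights that change with the iteration. Let $(\sigma,V_k)$ have the limiting law of $(\sigma_i,\hat v_i)$ in algorithm 1. Let $\rho_k$ be the largest squared correlation between a linear function of $V_k$ and a function of $\sigma$. It plays the role of the moment ratio on which the analysis of [1] is based. The next theorem is proved in section 5.

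**Theorem 2.** *Let $1\le D\le q-1$.*

*(i) For all $f$ and all weights, $\rho_k\le\sqrt D\,\eta\,\tau_D^k$. If $\tau_D<1$, then moreover the $q$ conditional laws given $\sigma$ of the whitened output $\operatorname{Cov}(V_k)^{-1/2}V_k$ are within Wasserstein-2 distance $C\gamma^k$ of each other. The inverse is taken on the range, and $C$ and $\gamma<1$ depend only on $\alpha$ and $(p_{ab})$.*

*(ii) If $\tau_D>1$, there are $f$ and weights of period two such that, for every even $k$, we have $\rho_k\ge r_k$ and some rule $g$ has limiting accuracy at least $(1+r_k)/q$, where*
$$r_0=\eta,\qquad r_{l+1}=\frac{\tau_Dr_l}{1+\tau_Dr_l}. \tag{4}$$
*For $D=1$, the single weighting function $w(s)=u^\top M_su$ works, where $u$ attains (3). If $D=q-1$ and $\Phi(I)=\tau_{q-1}I$, the weights $W_l(s)=M_s$ give limiting error at most $(1-1/q)(1-r_k)$.*

When $\tau_D>1$, the sequence $r_k$ approaches $1-1/\tau_D$ after $O(\log(1/\eta))$ iterations. The threshold in theorem 1 is therefore sharp. We do not treat arbitrary order-blind rules at the critical point $\tau_1=1$. For $D=q-1$, part (ii) is a local, semi-supervised counterpart of the result of [5].

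Part (i) excludes linear readouts, and also randomized rules that are Lipschitz in the whitened output. Some restriction on the rule is unavoidable, because weights that change with the iteration can encode all ordered walk counts in the digits of one real number.

It remains to compare the thresholds. The following inequality is proved in section 6, and the extremal model is constructed in section 3.

**Theorem 3.** *For $q\ge3$ and $1\le D\le q-1$, every model (1) satisfies*
$$\tau_{q-1}\le\frac{(q-2)(q+1)}{(q-1)(D+1)-2}\;\tau_D . \tag{5}$$
*In particular, $\tau_{q-1}\le\frac{q+1}2\tau_1$. For each $q$, a single model with $\tau_1>0$ attains equality for all $D$. Furthermore, $\tau_1<\tau_{q-1}$ whenever the operators $M_s$ have no common eigenvector.*

If the law of a similarity depends only on whether two labels agree, as in the model analyzed in [1], every $M_s$ is a multiple of the identity and all the thresholds coincide. For $q=2$ we recover $M_s=w^*(s)$ and $\tau_1=\tau(\alpha,w^*)$. Theorem 3 shows that the optimality of scalar weights depends on such special structure.

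## 3 Examples

**Three clusters.** Let $s_{ij}=\sigma_i+\sigma_j \bmod 3$ with probability $\theta\in(0,1)$, and let $s_{ij}$ be uniform otherwise. The operators $M_s/\theta$ are the three reflections of an equilateral triangle. For a unit vector $u$, the numbers $u^\top M_su$ have the form $\theta\cos(\phi+2\pi s/3)$. Hence
$$\tau_1=\alpha\theta^2/2,\qquad \tau_2=\alpha\theta^2 .$$
For $1<\alpha\theta^2<2$, all order-blind methods fail as $\eta\to0$, while $2\times2$ weights succeed.

**An extremal model for every $q\geq 3$.** Put $d=q-1$ and $\ell=d(d+1)/2-1$. Let $E_1,\dots,E_\ell$ be a Frobenius-orthonormal basis of the traceless symmetric operators on $\mathcal H$, viewed as $q\times q$ matrices with zero row sums. Take $S=\{\pm1,\dots,\pm\ell\}$ and $0<\theta<1/q$, and set
$$p_{ab}(\pm j)=\frac{1\pm q\theta E_j(a,b)}{2\ell}. \tag{6}$$
These are probability distributions satisfying (1), with $p$ uniform and $M_{\pm j}=\pm\theta E_j$.

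The sum of $EYE$ over an orthonormal basis of all symmetric operators does not depend on the basis. In the standard basis it equals $\frac12(\operatorname{tr}(Y)I+Y)$. Removing the basis element $I/\sqrt d$ gives
$$\Phi(Y)=c\Big(\operatorname{tr}(Y)\,I+\big(1-\tfrac2d\big)Y\Big),\qquad c=\frac{\alpha\theta^2}{2\ell}.$$
For $X,Y$ as in (2), we have $\operatorname{tr}X\operatorname{tr}Y\le D$ and $\operatorname{tr}(XY)\le1$. Both are equalities when $X=Y$ is a normalized projection of rank $D$. Therefore
$$\tau_D=c\,(D+1-2/d),$$
which gives equality in (5). Also $\Phi(I)=\tau_{q-1}I$.

Now choose $\alpha$ so that $\tau_1=q/(q+1)$ and $\tau_{q-1}=q/2$. By theorem 1, every order-blind method has accuracy at most $1/q+O(\sqrt\eta)$. By theorem 2, for every $\eta>0$, matrix weights reach accuracy above $1-2/q$ after $O(\log(1/\eta))$ iterations. The matrix walk stores $q-1$ numbers per directed edge, as the deflation algorithm does.

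The gap persists if we require items in the same cluster to be more similar on average. Place the values of $S$ near $0$. With a small probability $\beta$, replace the similarity by a value $\pm1$ that is a noisy indicator of equal labels. This replaces $\Phi$ by $(1-\beta)\Phi+O(\beta)$, so the ratios $\tau_{q-1}/\tau_D$ change arbitrarily little.

## 4 Proof of theorem 1

We couple two labelings of the limiting tree and show that their label counts differ by less than the noise due to revealing labels at random.

**Reduction to a tree.** Let $T$ be a Galton–Watson tree with Poisson$(\alpha)$ offspring, together with independent edge values of law $p$. The root has a uniform label independent of $T$, and labels are transmitted along an edge of value $s$ by $P_s$. This matches the model, since $p_{ab}(s)/q=p(s)P_s(a,b)$.

We use the standard local convergence of $\mathcal G(n,\alpha/n)$: the empirical law of neighborhoods of a fixed radius converges in probability to that of the Poisson tree [11, chapter 2]. It extends to labels, similarities and marks, which are local functions of independent variables on the vertices and edges. There are countably many decorated neighborhoods, so the convergence holds in total variation.

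The best order-blind assignment gives each census its most frequent label. If $Q_a$ is the law of the census of the root given label $a$, its accuracy converges in probability to
$$\frac1q\sum_{\mathbf c}\max_aQ_a(\mathbf c)\le\frac1q+\max_{a,a'}d_{\rm TV}(Q_a,Q_{a'}). \tag{7}$$

**Coupling.** Let $\delta=\min_{s,a,b}P_s(a,b)>0$ and $\kappa=1-q\delta<1$. Generate two labelings $\sigma,\sigma'$ of the same $T$, with root labels $a,a'$, treating different children independently. If the labelings agree at a vertex, they agree at its children. Otherwise, a child receives a common uniform label with probability $q\delta$, and labels from the two residual distributions with probability $\kappa$. For a vertex $x$ at depth $|x|$,
$$\mathbb P(\sigma_x\ne\sigma'_x\mid T)\le\kappa^{|x|}. \tag{8}$$

The type of a vertex is the type of its path to the root. Let $n_z$ count the vertices of type $z$. Let $n_{z,b}$ and $n'_{z,b}$ count those with label $b$ under $\sigma$ and $\sigma'$. With the convention $0/0=0$, put
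$$\Delta_z=(n_{z,b}-n'_{z,b})_{b\in[q]}\in\mathcal H,\qquad \Xi_j=\sum_{|z|=j}\sum_b\frac{\Delta_z(b)^2}{n_{z,b}+n'_{z,b}} .$$

Given $(T,\sigma)$, the numbers $N_{z,b}$ of revealed vertices with type $z$ and label $b$ are independent, with laws $\operatorname{Bin}(n_{z,b},\eta)$. Given $T$ and these numbers, the counts of auxiliary marks have a law that does not involve $\sigma$. It thus suffices to compare the binomials.

Write $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $d_{\rm TV}\le d_H$, that $d_H^2\le\chi^2$, and that $d_H^2$ is subadditive over products. The likelihood ratio of $\operatorname{Bin}(i-1,\eta)$ to $\operatorname{Bin}(i,\eta)$ at $x$ is $(i-x)/(i(1-\eta))$, so their $\chi^2$ divergence is $\eta/(i(1-\eta))$. For integers $t<t'$, the triangle inequality gives
$$d_H\big(\operatorname{Bin}(t,\eta),\operatorname{Bin}(t',\eta)\big)\le2\sqrt{\frac\eta{1-\eta}}\,\big(\sqrt{t'}-\sqrt t\big)\le2\sqrt{\frac\eta{1-\eta}}\;\frac{t'-t}{\sqrt{t+t'}} .$$
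Conditioning on $(T,\sigma,\sigma')$ and applying Jensen's inequality, we obtain
$$d_{\rm TV}(Q_a,Q_{a'})^2\le\frac{4\eta}{1-\eta}\sum_{j\ge k}\mathbb E\,\Xi_j . \tag{9}$$
It remains to show that $\mathbb E\,\Xi_j$ decays exponentially.

**Symmetrized products.** For a type $y$ of length $h\geq1$, write $p^y=\prod_sp(s)^{y_s}$ and $y!=\prod_sy_s!$. Define
$$\nu_y=\alpha^hp^y\frac{h!}{y!},\qquad A_y=\alpha^hp^y\sum_{(s_1,\dots,s_h)\text{ of type }y}M_{s_h}\cdots M_{s_1}.$$
Thus $\nu_y=\mathbb E\,n_y$. The key estimate is
$$\beta_h:=\sum_{|y|=h}\frac{\|A_y\|_F^2}{\nu_y}\le4(q-1)\binom{h+m-1}{h}\tau_1^h . \tag{10}$$

To prove it, let $\zeta=(\zeta_s)$ have independent standard complex Gaussian entries, and put $\Gamma=\sum_s\zeta_s\sqrt{\alpha p(s)}\,M_s$. The monomials $\zeta^y$ are orthogonal, with $\mathbb E|\zeta^y|^2=y!$. Since $\Gamma^h=\sum_{|y|=h}\zeta^yA_y/\sqrt{\alpha^hp^y}$, we get
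$$\mathbb E\|\Gamma^h\|_F^2=h!\,\beta_h .$$

Let $\operatorname{nr}(\Gamma)=\max|x^*\Gamma x|$, over complex unit vectors, be the numerical radius. If $x=x_1+\mathrm ix_2$, the symmetry of $M_s$ gives $x^*M_sx=x_1^\top M_sx_1+x_2^\top M_sx_2$. By (3) and Cauchy–Schwarz, $\operatorname{nr}(\Gamma)\le\sqrt{\tau_1}\,\|\zeta\|$.

Berger's power inequality states that $\operatorname{nr}(A^h)\le\operatorname{nr}(A)^h$ for every complex square matrix $A$ [12]. Together with the elementary bound $\|A\|\le2\operatorname{nr}(A)$ on the operator norm, it yields
$$\|\Gamma^h\|_F^2\le4(q-1)\,\tau_1^h\,\|\zeta\|^{2h}.$$
Since $\mathbb E\|\zeta\|^{2h}=(h+m-1)!/(m-1)!$, this proves (10).

**Contraction over $h$ generations.** As $\tau_1<1$, we can fix $h$ with $4\beta_h/\delta\le1/2$. From now on, $C$ denotes constants depending only on $\alpha$ and $(p_{ab})$.

Condition on the $\sigma$-field $\mathcal F_j$ generated by the tree and both labelings down to depth $j$. Fix $z$ with $|z|=j+h$. Let $U$ be the set of vertices at depth $j$ whose type is coordinatewise at most $z$. Let $U^{\ne}\subset U$ consist of those where the labelings disagree. If $U$ is empty, $z$ contributes nothing to $\Xi_{j+h}$. Otherwise put
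$$\bar n=\mathbb E[n_z\mid\mathcal F_j]=\sum_{|y|=h}\nu_y\,n_{z-y}\ \ge\ |U|/C .$$

For $v\in U$, let $Z_v$ be its number of descendants $h$ generations below. Then $\mathbb EZ_v=\alpha^h$ and $\mathbb EZ_v^2\le C$. Both $\Delta_z$ and $n_{z,b}$ are sums over $v\in U$ of conditionally independent contributions. If $v$ has type $z-y$, these have the following properties.

- The contribution to $\Delta_z$ has mean $A_y(e_{\sigma_v}-e_{\sigma'_v})$ and norm at most $\sqrt2Z_v$. It vanishes unless $v\in U^{\ne}$.
- The contribution to $n_{z,b}$ lies in $[0,Z_v]$ and has mean at least $\delta\nu_y$.

The first property and Cauchy–Schwarz give
$$\mathbb E\big[\|\Delta_z\|^2\mid\mathcal F_j\big]\le\Big\|\sum_yA_y\Delta_{z-y}\Big\|^2+C|U^{\ne}|\le\bar n\sum_y\frac{\|A_y\|_F^2}{\nu_y}\frac{\|\Delta_{z-y}\|^2}{n_{z-y}}+C|U^{\ne}| .$$

Call $b$ *good* if $n_{z,b}\ge\delta\bar n/2$. The terms $(z,b)$ of $\Xi_{j+h}$ with $b$ good sum to at most $2\|\Delta_z\|^2/(\delta\bar n)$. Their conditional expectation is thus at most
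$$\frac2\delta\sum_y\frac{\|A_y\|_F^2}{\nu_y}\frac{\|\Delta_{z-y}\|^2}{n_{z-y}}+C\frac{|U^{\ne}|}{|U|}. \tag{11}$$

For the other terms, we use
$$\frac{\Delta_z(b)^2}{n_{z,b}+n'_{z,b}}\le|\Delta_z(b)|\le\sum_{v\in U^{\ne}}Z_v .$$
Let $n^{-v}_{z,b}$ be $n_{z,b}$ without the contribution of $v$. Conditionally on $\mathcal F_j$, it is independent of $Z_v$, with mean at least $\delta\bar n-\alpha^h$ and variance at most $C|U|$. If $\delta\bar n\ge4\alpha^h$, Chebyshev's inequality gives
$$\mathbb P\big(n^{-v}_{z,b}<\delta\bar n/2\mid\mathcal F_j\big)\le C/|U| .$$
If $\delta\bar n<4\alpha^h$, then $|U|$ is bounded, and the same estimate holds after increasing $C$. When $b$ is not good, $n^{-v}_{z,b}<\delta\bar n/2$ for every $v$. So these terms also have conditional expectation at most $C|U^{\ne}|/|U|$.

The set $U$ is determined by $T$, so (8) gives $\mathbb E[|U^{\ne}|/|U|]\le\kappa^j$. There are at most $(j+h+1)^m$ types $z$. Also $\sum_{|z'|=j}\|\Delta_{z'}\|^2/n_{z'}\le2\Xi_j$, because $n_{z',b}+n'_{z',b}\le2n_{z'}$. Summing (11) and the remaining terms over $z$, we find
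$$\mathbb E\,\Xi_{j+h}\le\frac{4\beta_h}\delta\,\mathbb E\,\Xi_j+C(j+1)^m\kappa^j\le\frac12\mathbb E\,\Xi_j+C(j+1)^m\kappa^j .$$

For $j<h$ we have $\mathbb E\,\Xi_j\le2\alpha^j$. Hence $\mathbb E\,\Xi_j\le C\gamma^{2j}$ for some $\gamma\in(0,1)$. The theorem follows from (7) and (9), after increasing $C$ to absorb the error in the convergence to (7). ∎

## 5 Proof of theorem 2

We extend the two-moment computation of [1] to matrices. Let $u_a=\sqrt q\,(e_a-\mathbf 1/q)\in\mathcal H$. Then $\mathbb E[u_\sigma u_\sigma^\top]=I$ on $\mathcal H$, and $\|u_a-u_{a'}\|^2=2q$ for $a\neq a'$. Given a label $a$ at one end of an edge of value $s$, the vector $u_b$ at the other end has mean $M_su_a$.

On the tree of section 4, $V_{l+1}=\sum_jW_{l+1}(s_j)V_{l,j}$, where $j$ runs over the children of the root. Given the root label, this is a compound Poisson sum. When the root label is uniform, $s_j$ is independent of $(\sigma_j,V_{l,j})$, and this pair has the law of $(\sigma,V_l)$. Put
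$$\mu_l=\mathbb E[V_lu_\sigma^\top],\qquad \Sigma_l=\mathbb E[V_lV_l^\top],\qquad C_l=\operatorname{Cov}(V_l).$$
Then $\mathbb E[V_l\mid\sigma]=\mathbb EV_l+\mu_lu_\sigma$. Writing $W=W_{l+1}(s)$, we have
$$\mu_{l+1}=\alpha\,\mathbb E_s[W\mu_lM_s],\qquad \mathbb E\operatorname{Cov}(V_{l+1}\mid\sigma)=\alpha\,\mathbb E_s[W\Sigma_lW^\top]. \tag{12}$$
In particular,
$$C_{l+1}\succeq\alpha\,\mathbb E_s[WC_lW^\top]. \tag{13}$$

**Part (i).** Let $R_l=\mu_l^\top C_l^+\mu_l$, where $+$ denotes the pseudo-inverse. This operator is positive semidefinite of rank at most $D$, and
$$x^\top R_lx=\sup_\xi\frac{(\xi^\top\mu_lx)^2}{\xi^\top C_l\xi}.$$
Every centered function of $\sigma$ has the form $x^\top u_\sigma$, so $\rho_l=\|R_l\|$. By (12), Cauchy–Schwarz and (13),
$$|\xi^\top\mu_{l+1}x|\le\alpha\,\mathbb E_s\sqrt{(\xi^\top WC_lW^\top\xi)(x^\top M_sR_lM_sx)}\le\sqrt{(\xi^\top C_{l+1}\xi)\,(x^\top\Phi(R_l)x)} .$$
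Hence $R_{l+1}\preceq\Phi(R_l)$, and
$$\|R_{l+1}\|_F^2\le\operatorname{tr}\big(R_{l+1}\Phi(R_l)\big)\le\tau_D\|R_{l+1}\|_F\|R_l\|_F .$$
The conditional mean of $x^\top u_\sigma$ given the mark has variance $\eta\|x\|^2$. Therefore $R_0\preceq\eta I$ and $\|R_0\|_F\le\sqrt D\,\eta$, which proves the bound on $\rho_k$.

For the second assertion, use the coupling of section 4, with the same revealed set and the same auxiliary marks. Let $\epsilon_l$ be the least constant such that
$$\mathbb E\big[(\xi^\top(V_l-V'_l))^2\big]\le\epsilon_l\,\xi^\top C_l\xi$$
for all $\xi$ and all root labels $a,a'$. Since each label has probability $1/q$, we have $\epsilon_0\le2q$.

The variable $\xi^\top(V_{l+1}-V'_{l+1})$ is compound Poisson. Its squared mean is $(\xi^\top\mu_{l+1}(u_a-u_{a'}))^2\le2q\rho_{l+1}\,\xi^\top C_{l+1}\xi$. A child contributes only if its two labels differ, which has probability at most $\kappa$ given $s$. By (13), the variance is then at most $\kappa\epsilon_l\,\xi^\top C_{l+1}\xi$. Thus
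$$\epsilon_{l+1}\le2q\rho_{l+1}+\kappa\epsilon_l ,$$
and $\epsilon_l$ decays exponentially if $\tau_D<1$. Under this coupling, the whitened outputs have mean squared distance at most $D\epsilon_k$.

**Part (ii).** Write $\tau=\tau_D$, let $X,Y$ attain (2), and put $F=\Phi(Y)$. For any operator $A$, the curve $(I+tA)X(I+tA)^\top$ stays positive semidefinite of rank at most $D$. Along it, the derivative of $\operatorname{tr}(XF)/\|X\|_F$ must vanish at $t=0$. Since $A$ is arbitrary,
$$X(F-\tau X)=0. \tag{14}$$
If $Q$ is the orthogonal projection on $\ker X$, it follows that $F-\tau X=QFQ\succeq0$. So $\Phi(Y)\succeq\tau X$, and by symmetry $\Phi(X)\succeq\tau Y$.

Rescale the pair by a common factor and call it $X_0,X_1$, with $1=\|X_0\|\ge\|X_1\|$. Taking indices modulo 2, write $X_l=L_lL_l^\top$ with $L_l:\mathbb R^D\to\mathcal H$, and put $F_l=\Phi(X_l)$. From $F_l\succeq\tau L_{l+1}L_{l+1}^\top$ we get
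$$L_{l+1}^\top F_l^+F_l=L_{l+1}^\top,\qquad L_{l+1}^\top F_l^+L_{l+1}\preceq I/\tau. \tag{15}$$

Set $f(a)=L_0^\top u_a$ on revealed labels, $f=0$ on auxiliary marks, and
$$W_{l+1}(s)=L_{l+1}^\top F_l^+M_sL_l .$$
By induction from (12) and (15), we have $\mathbb EV_l=0$, $\mu_l=\eta L_l^\top$ and $\Sigma_l\preceq b_lI$, where
$$b_0=\eta,\qquad b_{l+1}=\eta^2+b_l/\tau .$$
The sequence $r_l=\eta^2/b_l$ satisfies (4). For even $k$, the identity $\|L_0\|=1$ gives $\rho_k\ge r_k$. Moreover,
$$\mathbb E\Big\|u_\sigma-\frac\eta{b_k}L_0V_k\Big\|^2\le q-1-r_k\operatorname{tr}X_0 .$$

Let $\pi$ be the posterior law of $\sigma$ given $V_k$, and let $g$ select its mode. The least mean squared error in estimating $u_\sigma$ from $V_k$ is $q(1-\mathbb E\|\pi\|^2)$. By local convergence, the limiting accuracy is therefore
$$\mathbb E\max_a\pi_a\ \ge\ \mathbb E\|\pi\|^2\ \ge\ \frac{1+r_k\operatorname{tr}X_0}q\ \ge\ \frac{1+r_k}q .$$

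For $D=1$, take $X=Y=uu^\top$ with $u$ attaining (3). Then (14) gives $Fu=\tau u$, so $W_l(s)=u^\top M_su/\tau$. If $D=q-1$ and $\Phi(I)=\tau I$, take $X_0=X_1=I$. Then $W_l(s)=M_s/\tau$ and $\operatorname{tr}X_0=q-1$, which gives the stated error. In both cases the factor $1/\tau$ can be absorbed into $g$. ∎

## 6 Proof of theorem 3

Let $d=q-1\ge2$. Since $\Phi$ is self-adjoint with norm $\tau_d$, some symmetric $X$ with $\|X\|_F=1$ has $|\operatorname{tr}(X\Phi(X))|=\tau_d$. Replacing $X$ by $|X|$, we may take $X\succeq0$. We reduce its rank at random.

Let $\Pi$ be a uniformly random orthogonal projection of rank $D$ on $\mathcal H$. The quadratic form $A\mapsto\mathbb E\operatorname{tr}(\Pi A\Pi A)$ on symmetric operators is orthogonally invariant. It is thus a symmetric quadratic form in the eigenvalues of $A$, so that
$$\mathbb E\operatorname{tr}(\Pi A\Pi A)=c_1\operatorname{tr}(A^2)+c_2(\operatorname{tr}A)^2 .$$
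Taking $A=I$ gives $c_1+dc_2=D/d$. Taking $A$ to be a rank-one projection gives $c_1+c_2=\mathbb E\,\Pi_{11}^2=\frac{D(D+2)}{d(d+2)}$. Solving,
$$c_1=\frac Dd\cdot\frac{d(D+1)-2}{(d-1)(d+2)},\qquad c_2=\frac{D(d-D)}{d(d-1)(d+2)}\ge0 .$$

The operator $Z=X^{1/2}\Pi X^{1/2}$ is positive semidefinite of rank at most $D$. With $A_s=X^{1/2}M_sX^{1/2}$,
$$\mathbb E\operatorname{tr}\big(Z\Phi(Z)\big)=\alpha\,\mathbb E_s\mathbb E\operatorname{tr}(\Pi A_s\Pi A_s)\ge c_1\,\alpha\,\mathbb E_s\operatorname{tr}(A_s^2)=c_1\tau_d .$$
On the other hand, $(\operatorname{tr}X)^2\le d$, so
$$\mathbb E\|Z\|_F^2=c_1+c_2(\operatorname{tr}X)^2\le D/d .$$
By (2), $\operatorname{tr}(Z\Phi(Z))\le\tau_D\|Z\|_F^2$ for every value of $\Pi$. Hence $c_1\tau_d\le\tau_D\,D/d$, which is (5). The model (6) attains equality.

Finally, suppose that $\tau_1=\tau_d$, and let $u$ attain (3). Then $uu^\top$ maximizes the quadratic form of $\Phi$, so it is an eigenvector:
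$$\alpha\,\mathbb E_s\big[(M_su)(M_su)^\top\big]=\tau_d\,uu^\top .$$
Every $M_su$ is therefore parallel to $u$, and $u$ is a common eigenvector. ∎
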